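# The price of separating time from the target in discrete and continuous diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score of a diffusion model depends on both the state and the noise level. For uniform noising of sequences of length $D$, Kumar and Deb separated time from the target exactly, with $D+1$ terms, and noted that they knew of no continuous analogue. We determine what separation costs in integrated score risk. Our results cover uniform noising with any target and vocabulary, and Ornstein–Uhlenbeck noising in $\mathbb R^D$ under moment conditions and early stopping.

We first give an exact formula for the risk of the best score that ignores time. On $[\delta,T]$ this risk is at most $\frac12\log D+\log(T/\delta)+1$, and for uniform noising on $[0,T]$ it is at most $\log(1+DT)$. We then show that any bounded score model, accurate or not, can be made time-free with no data and polynomially many calls, at a logarithmic cost plus the usual initialization error. Finally, when $T/\delta=D^{o(1)}$ and $T\ge1+\log\log D$, the worst-case risk of a separation with $D^\beta$ terms is $(\frac12-\beta+o(1))\log D$ for $\beta<\frac12$, and tends to zero for $\beta>\frac12$. This law is the same for both kinds of noise, and fixed sinusoidal weights attain it.

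## 1. Introduction

A diffusion model corrupts data with a Markov process and learns to run that process backwards (Sohl-Dickstein et al., 2015). The reversal is determined by the score of the noised law $q_t$. The score is a logarithmic gradient for continuous data and a vector of probability ratios for categorical data (Lou et al., 2024). In both cases it is usually represented by a network that receives the time $t$ as an input.

How much of that input is needed? Under masking, the score is a known function of time multiplied by a time-free function of the target (Ou et al., 2025). Under uniform noising of $[S]^D$, the *pinning decomposition* of Kumar and Deb (2026) gives

$$q_t(x)\;\propto\;\sum_{k=0}^{D} w_k(t)\,\bar A_k(x),$$

with binomial weights $w_k$ and averages $\bar A_k$ of partial marginals of the target. They build their score network on this identity, and they regard it as a point of difference between discrete and continuous diffusions.

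We ask the question in the metric that governs training and likelihood, the integrated score risk. The natural scale of this risk is $D$ nats. Existing explanations for the success of time-free networks typically assume that the noise level can be read off the noisy state. That assumption fails when the data already contain an unknown amount of noise.

Our main answer is that the time input is worth only logarithmically many nats, whether or not the noise level can be read off. If $\bar q$ is the average of $q_t$ over $[\delta,T]$, the best time-free score has risk exactly

$$\mathrm{KL}(q_\delta\|\bar q)-\mathrm{KL}(q_T\|\bar q).$$

The error along the whole trajectory reduces to two boundary terms.

### 1.1. Contributions

We treat uniform noising with an arbitrary target, and Ornstein–Uhlenbeck noising under the moment and early-stopping conditions of Assumption 1.

1. *The exact value of the time input.* We prove the formula above and bound it by $\frac12\log D+\log(T/\delta)+1$. For uniform noising without early stopping, the bound is $\log(1+DT)$, for every vocabulary size (Theorem 1).

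2. *Removing time from a given model.* The ideal time-free score might be much harder to compute than a good time-dependent model. We therefore give a black-box conversion of any bounded model into a time-free one. It uses no data and polynomially many calls, and adds a logarithmic term and the initialization error to the risk (Theorem 2).

3. *Separation with about $\sqrt D$ terms.* With $r$ fixed sinusoidal weights, the risk is at most $\frac12\log\bigl(1+CDT^2/(\delta r)^2\bigr)$ for both kinds of noise. For uniform noising on $[0,T]$, $O(\sqrt{DT/\varepsilon})$ terms give risk $\varepsilon$ (Theorem 3).

4. *A matching lower bound.* If $T\ge1+\log\log D$, a mixture of product laws forces risk $L-C\sqrt L$, where $L=\log(\sqrt D/r)$. This holds even if the $r$ weights may depend on the target and on the state (Theorem 4).

5. *The parametrization matters.* For Ornstein–Uhlenbeck noising on a fixed time interval, a time-free denoiser, noise predictor or velocity predictor has worst-case risk $\Omega(D)$ (Proposition 2).

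### 1.2. Literature review

The closest exact results are those for masking (Ou et al., 2025; Zheng et al., 2025) and the pinning decomposition. Amin et al. (2025) condition general discrete diffusions on their jump schedule. Gourevitch et al. (2026) relate uniform diffusion to leave-one-out denoisers and to an absorbing process.

For Gaussian noise, Song and Ermon (2020) used a time-free network divided by the noise level. Wedenig and Peharz (2026) note that this form is not exact in general. Sun et al. (2025) found that many models tolerate the removal of noise conditioning, and Kadkhodaie et al. (2026) proved guarantees for blind denoisers under low intrinsic dimension. The time-averaged law appears in Sahraee-Ardakan et al. (2026). Our bounds need no assumption on intrinsic dimension or on the identifiability of the noise level.

A different way to remove time is to stop the sampler at a random time. This goes back to Nagasawa (1964), and related generative models are studied by Xu et al. (2022) and Christensen et al. (2025). We keep the standard fixed-horizon risk.

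Our tools are classical. They are the relative de Bruijn identity (Lyu, 2009), the resolvability bound for mixtures (Barron, 1998), prediction with expert advice (Cesa-Bianchi and Lugosi, 2006), Markovian projection (Gyöngy, 1986), Jackson-type kernels, and the threshold converse of channel coding (Verdú and Han, 1994).

### 1.3. Organization

Section 2 defines the processes, the risk and the model classes. Section 3 gives two constructions, and Section 4 states the results. The remaining proofs are in the appendices.

### 1.4. Notation

The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. None of them depends on $S$. Integrals over a finite space are sums. We write $\mathrm{KL}(q\|G)=\int q\log(q/G)$ even when $G$ is not normalized.

## 2. Problem formulation

### 2.1. Forward processes

Let $X_0\sim q^\star$. The law $q_t$ of $X_t$ solves $\partial_tq_t=\mathcal Aq_t$, and $q_\infty$ denotes the stationary law. We consider two reversible processes.

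**(U) Uniform noising.** The state space is $[S]^D$ with $S\ge2$. Each coordinate is replaced by a uniform token at rate one. Writing $y\sim x$ for Hamming neighbors,
$$\mathcal Aq(x)=\frac1S\sum_{y\sim x}\{q(y)-q(x)\}.$$

**(OU) Ornstein–Uhlenbeck noising.** The state space is $\mathbb R^D$ and $\mathcal Aq=\nabla\cdot(xq+\nabla q)$. Given $X_0$, the law of $X_t$ is $N(e^{-t}X_0,\sigma_t^2I)$, where $\sigma_t^2=1-e^{-2t}$.

The following assumption is in force throughout.

**Assumption 1.** We have $0\le\delta\le1<T$. In (U) the target is arbitrary. In (OU) we require $\delta>0$, $\mathbb E|X_0|^2\le2D$ and $\mathbb E|X_0|^4<\infty$.

### 2.2. The score and its risk

The score of a positive function $G$, and the loss between two score vectors, are

$$\mathsf s[G](x)=\Bigl(\frac{G(y)}{G(x)}\Bigr)_{y\sim x},\qquad B(a,b)=\frac1S\sum_y\Bigl(a_y\log\frac{a_y}{b_y}-a_y+b_y\Bigr)\qquad\text{in (U)},$$

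$$\mathsf s[G](x)=\nabla\log G(x),\qquad B(a,b)=|a-b|^2\qquad\text{in (OU)}.$$

In (U), score vectors are positive, and $g(y,x)$ denotes entry $y$ of $g(x)$. Put $s_t^\star=\mathsf s[q_t]$ and $s_\infty=\mathsf s[q_\infty]$. Thus $s_\infty\equiv1$ in (U), and $s_\infty(x)=-x$ in (OU). The risk of a model $s$ is

$$\mathcal L(s)=\int_\delta^T\mathbb E\,B\bigl(s_t^\star(X_t),s_t(X_t)\bigr)\,dt .$$

In (U) with $\delta=0$, this is the score entropy risk used by Kumar and Deb. In both settings, $\mathcal L(s)+\mathrm{KL}(q_T\|q_\infty)$ is the standard upper bound on the divergence of $q_\delta$ from the output of the reverse process (Song et al., 2021; Lou et al., 2024). We use this fact only for interpretation.

The loss is convex in its second argument. It is a Bregman divergence, so a random vector $a$ and a fixed vector $b$ satisfy

$$\mathbb EB(a,b)=\mathbb EB(a,\mathbb Ea)+B(\mathbb Ea,b).\tag{2.1}$$

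### 2.3. Separated score models

**Definition 1.** A model is *time-free* if $s_t(x)$ does not depend on $t$. It has *rank at most $r$* if

$$s_t(x)=\sum_{k=1}^r w_k(t,x)A_k(x)$$

for measurable scalar functions $w_k$ and vector functions $A_k$. It is *$r$-separated* if, in addition, the $w_k$ are functions of $t$ alone, chosen without reference to the target.

The pinning decomposition shows that $s^\star$ has rank at most $D+1$ in (U), since its denominator can be absorbed into the weights. Our upper bounds use $r$-separated models. Our lower bound covers all models of rank at most $r$.

## 3. Method

### 3.1. Averaging over time

Fix $[a,b]\subseteq[\delta,T]$ and an integer $m\ge1$. On the circle $\mathbb T=[-\pi,\pi)$, let $\phi$ be the probability density

$$\phi(z)\;\propto\;\Bigl|\sum_{k=0}^{m-1}e^{-k/m}e^{ikz}\Bigr|^4=\Bigl|\frac{1-e^{-1}e^{imz}}{1-e^{-1/m}e^{iz}}\Bigr|^4 .$$

It is an even trigonometric polynomial of degree $2m-2$. The second expression shows that

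$$\phi(z)\asymp m(1+m|z|)^{-4}.\tag{3.1}$$

Let $\vartheta(t)=\pi(t-a)/(b-a)$ and $w_z(t)=\phi(z-\vartheta(t))$. Define

$$G_z=\int_a^bw_z(t)\,q_t\,dt,\qquad s_t=\int_{\mathbb T}w_z(t)\,\mathsf s[G_z]\,dz .\tag{3.2}$$

Then $s_t$ is a trigonometric polynomial in $\vartheta(t)$, so it is $(4m-3)$-separated.

### 3.2. Removing the time input of a model

For $R\ge1$, call a model *$R$-bounded* if its entries lie in $[1/R,R]$ in (U), or if $|s_t(x)+x|\le R$ in (OU). These constraints are convex, and $s_\infty$ satisfies them.

Fix a small step $\eta$. For an $R$-bounded score vector $g$ at $x$, the following factor measures how well $g$ predicts the state $x'$ one step earlier. In (U), let $\kappa=(1-e^{-\eta})/(1+(S-1)e^{-\eta})$ and

$$\Phi(g;x',x)=\begin{cases}g_{x'},&x'\sim x,\\ 1-\kappa\sum_{y\sim x}(g_y-1),&x'=x,\\ 1,&\text{otherwise.}\end{cases}$$

In (OU), let $\Delta=x'-e^{-\eta}x$ and

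$$\Phi(g;x',x)=1+(g+x)\cdot\Delta\;\mathbf 1\{|\Delta|\le1/(2R)\}.$$

In both cases $\Phi$ is affine in $g$ and equals one at $g=s_\infty(x)$.

**Algorithm 1 (time-free conversion).** The inputs are a model $s$, integers $N,n$ and a state $x$. Set $\eta=(T-\delta)/N$.

1. Draw $\varphi$ uniformly from $(0,1)$, and set $g_i=s_{\delta+(i-1+\varphi)\eta}$ for $1\le i\le N$.
2. Run the forward process from $\omega_0=x$, recording $\omega_1,\dots,\omega_N$ at spacing $\eta$.
3. For $0\le i\le N$, compute
$$M_i(\omega)=\prod_{l=1}^{N-i}\Phi\bigl(g_{i+l}(\omega_l);\omega_{l-1},\omega_l\bigr).$$
4. Set $W(\omega)=N+\sum_{i=1}^NM_i(\omega)$ and
$$\bar g(\omega)=\frac{Ns_\infty(\omega_0)+\sum_{i=1}^NM_i(\omega)\,g_i(\omega_0)}{W(\omega)}.$$
5. Return the average $\widehat f(x)$ of $\bar g$ over $n$ independent repetitions of steps 1–4.

The random numbers are drawn once and reused for every $x$. Given this seed, $\widehat f$ is a deterministic, time-free and $R$-bounded model.

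## 4. Theoretical results

### 4.1. Time-free scores

**Proposition 1 (Boundary identity).** *Let $w$ be positive and continuously differentiable on $[a,b]\subseteq[\delta,T]$, and let $G=\int_a^bw(t)q_t\,dt$. Then*

$$\int_a^bw(t)\,\mathbb E_{q_t}B\bigl(s_t^\star,\mathsf s[G]\bigr)\,dt=-\int_a^bw(t)\,\frac{d}{dt}\mathrm{KL}(q_t\|G)\,dt .$$

*Proof.* Lemma A.1 gives
$$\mathbb E_{q_t}B(s_t^\star,\mathsf s[G])=-\frac d{dt}\mathrm{KL}(q_t\|G)+\int q_t\frac{\mathcal AG}{G}.$$
Multiply by $w(t)$ and integrate in $t$. The last term becomes $\int\mathcal AG$, which is zero because the forward equation conserves mass. ∎

**Theorem 1 (Value of the time input).** *Let $\bar q=(T-\delta)^{-1}\int_\delta^Tq_t\,dt$. In both settings, $\mathsf s[\bar q]$ minimizes the risk among time-free models, and*

$$\mathcal L(\mathsf s[\bar q])=\mathrm{KL}(q_\delta\|\bar q)-\mathrm{KL}(q_T\|\bar q).$$

*If $\delta>0$, this is at most $\frac12\log D+\log(T/\delta)+1$. In (U) with $\delta=0$, it is at most $\log(1+DT)$. The last bound holds for every $T>0$.*

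*Proof.* If $t$ is uniform on $[\delta,T]$, then $\mathsf s[\bar q](x)=\mathbb E[s_t^\star(x)\mid X_t=x]$. Optimality follows from (2.1), and the formula is Proposition 1 with $w$ constant.

Let $\delta>0$ and $h=\min(T-\delta,\delta/\sqrt D)$. Apply (A.3) with $\nu$ uniform on $[\delta,\delta+h]$, and then Lemma A.2. This gives
$$\mathrm{KL}(q_\delta\|\bar q)\le\log\frac{T-\delta}{h}+\frac{Dh^2}{\delta^2}\le\log\frac{T\sqrt D}{\delta}+1.$$

In (U), no coordinate is replaced by time $t$ with probability $e^{-Dt}$, so $q_t\ge e^{-Dt}q^\star$. For $\delta=0$ it follows that
$$\bar q\ge\frac{1-e^{-DT}}{DT}\,q^\star\ge\frac{q^\star}{1+DT}.\qquad∎$$

For example, take $D=1024$ and $T=10$ in (U). Ignoring time then costs the ideal model less than $0.01$ nats per token, whatever the data and the vocabulary.

### 4.2. Removing time from an arbitrary model

Put $P=2DRT$ in (U) and $P=2DRT/\delta$ in (OU).

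**Theorem 2 (Black-box conversion).** *There are integers $N,n\le P^C$ with the following property. For every $R$-bounded model $s$ and every target satisfying Assumption 1, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal L(\widehat f\,)\le\mathcal L(s)+\mathrm{KL}(q_T\|q_\infty)+C\log P,$$

*where the expectation is over the seed. One evaluation of $\widehat f$ uses $O(nN^2)$ evaluations of $s$.*

The coefficient of $\mathcal L(s)$ is one, and $s$ need not be accurate or smooth. In (U), convexity gives $\mathrm{KL}(q_T\|q_\infty)\le e^{-T}D\log S$.

The model $\widehat f$ consists of copies of $s$ joined by fixed arithmetic, so it has no new trainable parameters. In particular, the theorem applies to the range-restricted estimator of Kumar and Deb. The polynomial overhead is large, and we do not propose Algorithm 1 as a practical architecture.

### 4.3. The number of separated terms

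**Theorem 3 (Upper bound).**

*(i) In both settings, if $\delta>0$ and $r\ge1$, then every target satisfying Assumption 1 has an $r$-separated model with sinusoidal weights and*

$$\mathcal L(s)\le\frac12\log\Bigl(1+\frac{CDT^2}{\delta^2r^2}\Bigr).$$

*(ii) In (U) with $\delta=0$ and $0<\varepsilon\le1$, every target has an $r$-separated model with $r\le C\sqrt{DT/\varepsilon}$ and $\mathcal L(s)\le\varepsilon$.*

**Theorem 4 (Lower bound).** *Let $D\ge3$, $T\ge1+\log\log D$ and $1\le r\le\sqrt D$, and put $L=\log(\sqrt D/r)$. In each setting there is a mixture of at most $\sqrt D$ product laws, satisfying Assumption 1, for which every model of rank at most $r$ has*

$$\mathcal L(s)\ge L-C\sqrt L .$$

*In (U), the target also satisfies $q^\star(y)\le3q^\star(x)$ whenever $y\sim x$.*

The last property is the bounded flip ratio condition of Kumar and Deb. Let $\mathcal E_r$ be the supremum over targets of the infimum of the risk over models of rank at most $r$. Theorems 3 and 4 immediately give the following.

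**Corollary 1 (A common law).** *Let $D\to\infty$ with $\delta>0$, $T\ge1+\log\log D$ and $T/\delta=D^{o(1)}$. Let $r=\lceil D^\beta\rceil$ for a fixed $\beta\ge0$. In both settings, and uniformly in $S$,*

$$\mathcal E_r=\bigl(\tfrac12-\beta+o(1)\bigr)\log D\quad\text{if }\beta<\tfrac12,\qquad\qquad\mathcal E_r\to0\quad\text{if }\beta>\tfrac12 .$$

*The same holds if only the sinusoidal weights of Theorem 3 are allowed.*

In (U) with $\delta=0$ and $T\ge1+\log\log D$, the worst-case number of terms needed for risk one therefore lies between $c\sqrt D$ and $C\sqrt{DT}$.

**Remark 1 (Scope).** These results concern the score risk. A logarithmic risk is negligible per coordinate, but it does not imply closeness in total variation. Conversely, Theorem 4 does not exclude accurate samplers that do not follow the score, such as those with a random horizon. We do not claim that the dependence on $\varepsilon$ in Theorem 3(ii) is optimal.

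### 4.4. The role of the parametrization

Networks for Gaussian noise often predict the clean sample, the noise or a velocity. If the network $F$ is time-free, each of these choices gives a model

$$s_t(x)=a(t)x+b(t)F(x)\tag{4.1}$$

with $b$ nonconstant.

**Proposition 2.** *In (OU), fix $\delta$, $T$ and continuous functions $a,b$ on $[\delta,T]$. Unless $a$ is constant and $b$ is a nonzero constant, there is $c_0>0$, independent of $D$, such that for some target every model (4.1) satisfies*
$$\mathcal L(s)\ge c_0D-\tfrac12\log(1+D).$$

Among these parametrizations, only the score itself, up to a constant affine change, has a logarithmic worst-case bound.

### 4.5. Proof technique

**Simulating a history.** In the proof of Theorem 2, each guess for the current time is an expert. A Bayesian mixture of $N$ experts that watches the reverse trajectory loses about $\log N$ to the correct one. A time-free model sees only the current state. However, the past of the reverse process is the future of the forward process, and this can be simulated without knowing the time or the target. Averaging over the simulated history can only reduce the loss.

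**Cancellation between windows.** Each window $w_z$ in (3.2) contributes an interior term to Proposition 1. The windows are translates of one another, and these terms integrate to zero over $z$. Only the boundary of the time interval contributes.

**Hiding the clock.** In Theorem 4, a hidden label $j\in[K]$ fixes the amount of noise already present in one block of coordinates. That block reveals $t+j/K$, so a model that knows $t$ can recover $j$. A second block carries one of $K$ orthogonal signals, again indexed by $j$. A model of rank $r$ can align with only about $r$ of these signals at each state, which turns its task into list decoding.

## Appendix A. Preliminary lemmas

**Lemma A.1.** *For $G$ as in Proposition 1, the map $t\mapsto\mathrm{KL}(q_t\|G)$ is absolutely continuous on $[a,b]$, and*

$$\frac d{dt}\mathrm{KL}(q_t\|G)=-\mathbb E_{q_t}B(s_t^\star,\mathsf s[G])+\int q_t\frac{\mathcal AG}G .\tag{A.1}$$

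*If $p_t$ is the noised law of another target satisfying Assumption 1, then at positive times*

$$\frac d{dt}\mathrm{KL}(p_t\|q_t)=-\mathbb E_{p_t}B(\mathsf s[p_t],s_t^\star).\tag{A.2}$$

*Proof.* Put $h=q_t/G$. The left side of (A.1) is $\int(\mathcal Aq_t)\log h$. In (U), summing over ordered pairs of neighbors,

$$\int h\,\mathcal AG-\int(\mathcal Aq_t)\log h=\frac1S\sum_{x,\;y\sim x}\Bigl\{q_t(x)\frac{G(y)}{G(x)}-q_t(y)+q_t(y)\log\frac{h(y)}{h(x)}\Bigr\},$$

which equals $\mathbb E_{q_t}B(s_t^\star,\mathsf s[G])$. In (OU), integration by parts shows that the same difference is

$$\int q_t\,\nabla\log h\cdot\bigl\{(x+\nabla\log q_t)-(x+\nabla\log G)\bigr\}=\int q_t|\nabla\log h|^2 .$$

If the second argument of the divergence also solves the forward equation, its time derivative cancels the last term of (A.1). This gives (A.2).

It remains to justify these steps. In (U), each $q_t(x)$ is analytic in $t$ and positive for $t>0$, so $q_t\log q_t$ is absolutely continuous down to zero.

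In (OU), let $C'$ denote constants that may depend on the target, $D$ and the time interval. Restricting $X_0$ to a ball of positive mass gives $q_t(x)\ge e^{-C'(1+|x|^2)}$. For $\xi=(X_t-e^{-t}X_0)/\sigma_t$, Bayes' formula gives
$$\mathbb E\bigl[e^{|\xi|^2/2}\mid X_t=x\bigr]=\frac{(2\pi\sigma_t^2)^{-D/2}}{q_t(x)}.$$
By Jensen's inequality, $\mathbb E[|\xi|^2\mid X_t=x]\le C'(1+|x|^2)$. Differentiating the Gaussian kernel now yields

$$|\log q_t|+|\nabla\log q_t|^2+\|\nabla^2q_t\|/q_t\le C'(1+|x|^2),$$

and $G$ inherits bounds of the same form. Every integrand above is therefore at most a constant times $(1+|x|^4)q_t$. The fourth moment condition justifies Fubini's theorem and the integrations by parts. ∎

**Lemma A.2.** *In (U), $\mathrm{KL}(q_a\|q_t)\le D(t-a)^2/(2a)$ for $t\ge a>0$. In both settings, $\mathrm{KL}(q_\delta\|q_t)\le D(t-\delta)^2/\delta^2$ for $t\ge\delta>0$.*

*Proof.* In (U), the number of replacements is Poisson with mean $Dt$. Given this number, the law of $X_t$ does not depend on $t$. By data processing,
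$$\mathrm{KL}(q_a\|q_t)\le D\{t-a-a\log(t/a)\}\le\frac{D(t-a)^2}{2a}.$$

In (OU), put $z=\log(\sigma_t^2/\sigma_\delta^2)$, so that $0\le z\le(t-\delta)/\delta$. Conditioning on $X_0$ gives

$$\mathrm{KL}(q_\delta\|q_t)\le\frac{(e^{-\delta}-e^{-t})^2\,\mathbb E|X_0|^2}{2\sigma_t^2}+\frac D2(e^{-z}-1+z)\le(t-\delta)^2\Bigl(\frac D{2\delta}+\frac D{4\delta^2}\Bigr).$$

The second claim follows in both settings because $\delta\le1$. ∎

We also use the resolvability bound. For probability densities $\nu,\mu$ on times,

$$\mathrm{KL}\Bigl(q_a\,\Big\|\int\mu(t)q_t\,dt\Bigr)\le\mathrm{KL}(\nu\|\mu)+\int\nu(t)\,\mathrm{KL}(q_a\|q_t)\,dt .\tag{A.3}$$

This is data processing applied to the joint laws $\nu(t)q_a(x)$ and $\mu(t)q_t(x)$.

## Appendix B. Proof of Theorem 2

For a time-free model $g$, let
$$\Gamma_t(g)=\mathbb E_{q_t}\{B(s_t^\star,s_\infty)-B(s_t^\star,g)\}.$$
Then $\mathcal L(s)=\mathcal L(s_\infty)-\int_\delta^T\Gamma_t(s_t)\,dt$, and $\mathcal L(s_\infty)$ is finite by (A.2).

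**Lemma B.1.** *There is an absolute constant $C_0$ such that the following hold whenever $\eta\le P^{-C_0}$ and $g$ is $R$-bounded and time-free.*

*(i) The factor $\Phi(g(x);x',x)$ is positive. It has mean one when $x'$ is drawn by running the forward process from $x$ for time $\eta$.*

*(ii) For $t\ge\delta$ and $u\in(t,t+\eta]$,*
$$\bigl|\mathbb E\log\Phi\bigl(g(X_{t+\eta});X_t,X_{t+\eta}\bigr)-\eta\,\Gamma_u(g)\bigr|\le\eta/T .$$

*Proof for (U).* Let $p_\eta$ be the transition kernel. We have $p_\eta(x,y)=\kappa\,p_\eta(x,x)$ for $y\sim x$, which gives the mean in (i). Also $S\kappa=\eta+O(\eta^2)$, so $|\kappa\sum_y(g_y-1)|\le2\eta DR\le\frac12$. This gives positivity.

Exchanging $x$ and $y$ in the logarithmic term of the loss shows that

$$\Gamma_t(g)=\sum_xq_t(x)\,\frac1S\sum_{y\sim x}\{\log g(x,y)-g(y,x)+1\}.\tag{B.1}$$

Since $p_\eta(x,x)=1-O(D\eta)$, expanding the logarithm in the case $x'=x$ gives $\mathbb E\log\Phi=\eta\,\Gamma_t(g)+O(\eta^2D^2R^2)$. The function averaged in (B.1) is bounded by $2DR$, and $\mathrm{TV}(q_t,q_u)\le D\eta$. Hence $|\Gamma_t(g)-\Gamma_u(g)|\le4D^2R\eta$, and (ii) follows for large $C_0$.

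*Proof for (OU).* In (i), $\Phi\ge\frac12$ and $\Delta$ is a centered Gaussian vector, so the mean is one by symmetry.

For (ii), write $\tilde g=g+x$, and let $O^*$ hide a fixed power of $P$. Then
$$\Gamma_u(g)=\int\bigl\{2\tilde g\cdot(\nabla q_u+xq_u)-|\tilde g|^2q_u\bigr\}.$$
For $u\ge\delta$, the functions
$$\nabla^2q_u,\qquad\nabla q_u+xq_u,\qquad\partial_uq_u,\qquad\partial_u(\nabla q_u+xq_u)$$
have $L^1$ norm $O^*(1)$. Indeed, each is an average of the Gaussian kernel times a polynomial in $X_0$ and the standardized noise. That polynomial has bounded degree, degree at most two in $X_0$, and coefficients $O^*(1)$. In particular, $\Gamma_u(g)=\Gamma_{t+\eta}(g)+O^*(\eta)$.

Write $X=X_{t+\eta}=e^{-\eta}X_t+\sigma_\eta\xi$ with $\xi$ standard Gaussian. Then $\Delta=2\sinh(\eta)X-e^\eta\sigma_\eta\xi$. Differentiating the Gaussian kernel gives

$$\mathbb E[\xi\mid X]=-\sigma_\eta s^\star_{t+\eta}(X),\qquad\mathbb E[\xi\xi^\top\mid X]=I+\sigma_\eta^2\frac{\nabla^2q_{t+\eta}}{q_{t+\eta}}(X).$$

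Therefore

$$\mathbb E\,\tilde g\cdot\Delta=2\sinh(\eta)\,\mathbb E\,\tilde g\cdot(X+s^\star_{t+\eta}),\qquad\mathbb E(\tilde g\cdot\Delta)^2=2\eta\,\mathbb E|\tilde g|^2+O^*(\eta^{3/2}).$$

Treating the cases $R|\Delta|\le\frac12$ and $R|\Delta|>\frac12$ separately,

$$\bigl|\log\Phi-\tilde g\cdot\Delta+\tfrac12(\tilde g\cdot\Delta)^2\bigr|\lesssim\min\{(R|\Delta|)^3,(R|\Delta|)^2\}\lesssim R^3\eta^{3/2}|\xi|^3+R^2\eta^2|X|^2 .$$

Thus $\mathbb E\log\Phi=\eta\,\Gamma_u(g)+O^*(\eta^{3/2})$, which proves (ii) for large $C_0$. ∎

**Proof of Theorem 2.** Take $N=\lceil TP^{C_0}\rceil$. Run the true forward process beyond time $T$, and put $Y_k=X_{\delta+k\eta}$ and $\omega^k=(Y_k,\dots,Y_{k+N})$. Draw $\varphi$ independently of this process.

*Step 1: a pathwise inequality.* For $1\le i\le N$, the definition of $M_i$ gives
$$M_{i-1}(\omega^{k-1})=\Phi(g_i(Y_k);Y_{k-1},Y_k)\,M_i(\omega^k).$$
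Since $\Phi$ is affine and $M_N=1$,

$$W(\omega^k)\,\Phi\bigl(\bar g(\omega^k);Y_{k-1},Y_k\bigr)=W(\omega^{k-1})-1+M_0(\omega^{k-1}).$$

The right side is at least $\frac N{N+1}W(\omega^{k-1})$, because $W\ge N+1$. It is also at least $M_0(\omega^{k-1})$. Use the first bound for $k=2,\dots,N$ and the second for $k=1$. Telescoping gives

$$\sum_{k=1}^N\log\Phi\bigl(\bar g(\omega^k);Y_{k-1},Y_k\bigr)\ge\log M_0(\omega^0)-\log W(\omega^N)-1.\tag{B.2}$$

*Step 2: the right side.* Applying Lemma B.1(ii) to each factor of $M_0$ and averaging over $\varphi$,
$$\mathbb E\log M_0(\omega^0)\ge\int_\delta^T\Gamma_t(s_t)\,dt-1.$$

For a stationary sequence $\omega$, reversibility and Lemma B.1(i) give $\mathbb EM_i(\omega)=1$, on integrating out $\omega_0,\omega_1,\dots$ in turn. Hence $\mathbb EW(\omega)=2N$. The law of $\omega^N$ has divergence $\mathrm{KL}(q_T\|q_\infty)$ from the stationary one. The Donsker–Varadhan inequality yields
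$$\mathbb E\log W(\omega^N)\le\log(2N)+\mathrm{KL}(q_T\|q_\infty).$$

*Step 3: the left side.* Let $f(x)=\mathbb E[\bar g(\omega^k)\mid Y_k=x]$, where the expectation includes $\varphi$. The forward process is time-homogeneous, so $f$ depends on neither $k$ nor the target. Given $Y_k$, the state $Y_{k-1}$ is independent of $(\omega^k,\varphi)$. By Jensen's inequality and Lemma B.1(ii), the left side of (B.2) has mean at most

$$\sum_{k=1}^N\mathbb E\log\Phi(f(Y_k);Y_{k-1},Y_k)\le\int_\delta^T\Gamma_t(f)\,dt+1 .$$

Combining the three steps,
$$\mathcal L(f)\le\mathcal L(s)+\mathrm{KL}(q_T\|q_\infty)+\log(2N)+3.$$

*Step 4: Monte Carlo error.* The vector $\widehat f(x)$ is an average of $n$ independent $R$-bounded vectors with mean $f(x)$. In (OU), this adds at most $TR^2/n$ to the expected risk. In (U), each entry has variance at most $R^2/n$, and $(-\log)''\le R^2$ on $[1/R,R]$. By (B.1), the added risk is at most $TDR^4/n$. Taking $n=\lceil TDR^4\rceil$ completes the proof. ∎

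## Appendix C. Proof of Theorem 3

**Lemma C.1.** *Suppose that $\mathrm{KL}(q_a\|q_t)\le\Lambda(t-a)^2/(b-a)^2$ on $[a,b]$. Then the risk on $[a,b]$ of the model (3.2) is at most $\frac12\log(1+C\Lambda/m^2)$.*

*Proof.* By convexity of the loss, Proposition 1 and integration by parts in $t$, the risk is at most

$$\int_{\mathbb T}\Bigl\{\phi(z)\,\mathrm{KL}(q_a\|G_z)-\phi(z-\pi)\,\mathrm{KL}(q_b\|G_z)+\int_a^b\partial_tw_z(t)\,\mathrm{KL}(q_t\|G_z)\,dt\Bigr\}dz .$$

The last term integrates to zero. To see this, note that $\partial_tw_z$ is a constant multiple of $\partial_zw_z$. The part involving $\int q_t\log q_t$ vanishes because $\int_{\mathbb T}\partial_zw_z(t)\,dz=0$. The other part vanishes because, for each $x$,
$$\int_{\mathbb T}(\partial_zG_z)\log G_z\,dz=\int_{\mathbb T}\partial_z(G_z\log G_z-G_z)\,dz=0 .$$

The total mass of $G_z$ is invariant under $z\mapsto\pi-z$. Replacing $G_z$ by its normalization $\bar G_z$ therefore changes the integrals of the two boundary terms by the same amount. Dropping the resulting nonnegative divergence at $b$, the risk is at most

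$$\int_{\mathbb T}\phi(z)\,\mathrm{KL}(q_a\|\bar G_z)\,dz.\tag{C.1}$$

In the variable $\vartheta\in[0,\pi]$, the law $\bar G_z$ is a mixture of the $q_t$ with density $\mu_z(\vartheta)=\phi(z-\vartheta)/Z_z$, where $Z_z\le1$. The hypothesis gives $\mathrm{KL}(q_a\|q_t)\le\Lambda\vartheta^2$.

Put $\rho=1+m|z|$. By (3.1), $\int\phi(z)\rho^2\,dz\le C$ and

$$\phi(z-\vartheta)\gtrsim m\rho^{-4}\ \ \text{for }\vartheta\le\frac{\rho}{2m},\qquad\phi(z-\vartheta)\lesssim m^{-3}\vartheta^{-4}\ \ \text{for }\vartheta\ge\frac{2\rho}m .$$

The first bound gives $Z_z\gtrsim\rho^{-3}$. The second then gives $\int\vartheta^2\mu_z\,d\vartheta\lesssim\rho^2/m^2$.

If $\Lambda\le4m^2$, use (A.3) with $\nu=\mu_z$. This bounds (C.1) by $C\Lambda/m^2$.

If $\Lambda>4m^2$, take $\nu$ uniform on $[0,\Lambda^{-1/2}]$. Then $\mathrm{KL}(q_a\|\bar G_z)\le\log(C\rho^4\sqrt\Lambda/m)+1$, so (C.1) is at most $\frac12\log(\Lambda/m^2)+C$. Each bound implies the claim in its range. ∎

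**Proof of Theorem 3.** For (i), take $[a,b]=[\delta,T]$ and $m=\lfloor(r+3)/4\rfloor\ge r/4$. Lemma A.2 allows $\Lambda=DT^2/\delta^2$ in Lemma C.1.

For (ii), let $k=\lceil\log_2(2DT/\varepsilon)\rceil$. On $[0,T2^{-k}]$, Theorem 1 gives a time-free model with risk at most $\varepsilon/2$. On $[T2^{-i-1},T2^{-i}]$ with $0\le i<k$, Lemma A.2 allows $\Lambda=DT2^{-i}$. Apply Lemma C.1 there with
$$m_i=\bigl\lceil C_1\sqrt{DT/\varepsilon}\;2^{-i/4}\bigr\rceil .$$
The risk on this interval is at most $CC_1^{-2}\varepsilon2^{-i/2}$. For large $C_1$ these risks sum to at most $\varepsilon/2$. Extending each weight by zero outside its interval, the total number of terms is at most $1+4\sum_im_i\lesssim\sqrt{DT/\varepsilon}$. ∎

## Appendix D. Proof of Theorem 4

We may assume that $L$ exceeds a large absolute constant, since otherwise the bound is trivial.

### D.1. The target

In (OU), let $\chi(z)=z$ and $\nu_\theta=N(\theta,1)$.

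In (U), split $[S]$ into two classes of sizes $\lceil S/2\rceil$ and $\lfloor S/2\rfloor$. Let $\chi$ be constant on each class, with mean zero and variance one under the uniform law. Then $\chi^2\le2$. Put $\nu_\theta(z)=(1+\theta\chi(z))/S$ for $|\theta|\le\frac14$.

In both settings, $\chi$ has mean $\theta$ under $\nu_\theta$, and noising for time $t$ maps $\nu_\theta$ to $\nu_{\theta e^{-t}}$.

Let $K$ be the power of two with $K\le\sqrt D/L<2K$, so that $K\ge re^L/(2L)$. Let $H\in\{\pm1\}^{K\times K}$ be a Hadamard matrix. Set

$$\lambda=L-\sqrt L,\qquad t_1=1+\tfrac14\log L,\qquad\alpha_t=e^{1-t}\sqrt{2\lambda/K},\qquad\mu_t=\tfrac12K\alpha_t^2=\lambda e^{-2(t-1)} .$$

Then $[1,t_1]\subseteq[\delta,T]$ and $\alpha_0\lesssim Le^{-L/2}$. Write $p_\tau=\nu_{e^{-\tau}/4}^{\otimes(D-K)}$. For $j\in[K]$, the laws

$$q_t^j=p_{t+j/K}\otimes\bigotimes_{b=1}^K\nu_{\alpha_tH_{jb}}$$

solve the forward equation. We call the two factors the *clock block* and the *code block*.

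The target is the law of $X_0\sim q_0^J$ with $J$ uniform on $[K]$. All parameters have modulus at most $\frac14$. Hence each component, and so the mixture, satisfies the required moment or ratio bounds. Write $s_t^j=\mathsf s[q_t^j]$.

### D.2. Reduction to the component scores

At time $t_1$, consider the average of $\chi$ over the clock block. Given $J=j$, it has mean $\frac14e^{-t_1-j/K}$ and variance $O(1/D)$. Consecutive means differ by at least $cL^{3/4}/\sqrt D$. The nearest-mean estimator $\widehat J$ therefore satisfies $\mathbb E|\widehat J-J|\le C$.

An integer-valued variable $Z$ has entropy at most $\log3+\mathbb E|Z|\log2$, by comparison with the law $2^{-|k|}/3$. Thus the conditional entropy of $J$ given $X_{t_1}$ is at most $C$. By (A.2),

$$\int_1^{t_1}\mathbb EB(s_t^J,s_t^\star)\,dt=I(J;X_1)-I(J;X_{t_1})\le C .$$

Since $s_t^\star(X_t)=\mathbb E[s_t^J(X_t)\mid X_t]$, identity (2.1) gives

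$$\mathcal L(s)\ge\int_1^{t_1}\mathbb EB\bigl(s_t^J(X_t),s_t(X_t)\bigr)\,dt-C.\tag{D.1}$$

### D.3. A model of low rank defines a short list

Fix a state $x$ with code coordinates $x_1,\dots,x_K$. We define a linear map $\Psi$ from score vectors to $\mathbb R^K$, an inner product on $\mathbb R^K$, and vectors $h_j$.

In (OU), $\Psi$ restricts to the code block and the inner product is Euclidean. Put $h_j=(H_{jb})_b$ and $\gamma_b=1$.

In (U), entry $b$ of $\Psi g$ is the average of $g$ over the moves that send $x_b$ to the other class. Let $\rho_b\ge\frac13$ be the fraction of tokens in that class, and let $d_b$ be the change in $\chi$ under such a move. Put
$$\langle u,v\rangle=\tfrac12\sum_b\rho_bu_bv_b,\qquad h_j=(H_{jb}d_b)_b,\qquad\gamma_b=\tfrac12\rho_bd_b^2=\tfrac12\bigl(1+\chi(x_b)^2\bigr).$$

In both settings $\gamma_b\le\frac32$, and $\gamma_b$ has mean one under $q_\infty$. The Gram matrix of the $h_j$ is $H\,\mathrm{diag}(\gamma)H^\top$, whose operator norm is at most $\frac32K$.

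Let $\Pi$ be the orthogonal projection onto the span of $\Psi s_\infty(x),\Psi A_1(x),\dots,\Psi A_r(x)$. Then $\sum_j\|\Pi h_j\|^2\le\frac32K(r+1)$. So the list

$$\mathcal J(x)=\{j:\|\Pi h_j\|^2>K/L^2\}$$

has at most $3rL^2$ elements. It does not depend on $t$.

Now fix $t\in[1,t_1]$ and $j\notin\mathcal J(x)$. Put $u=\Psi(s_t^j-s_\infty)$, $v=\Psi(s_t-s_\infty)$ and $u'=\Pi u$, and note that $\Pi v=v$. Entry by entry, $u=\alpha_th_j(1+O(\alpha_0))$, with no error in (OU). Therefore
$$\|u'\|\le\alpha_t\sqrt K/L+C\alpha_0\alpha_t\sqrt K\le CL^{-1/2}.$$

In (OU), it follows that $B(s_t^j,s_t)\ge\|u-v\|^2\ge\|u\|^2-\|u'\|^2$.

In (U), the score $s_t^j$ is constant on each set of moves averaged by $\Psi$. Let $\psi(v)=v-\log(1+v)$. Dropping the other moves and using convexity,

$$B(s_t^j,s_t)\ge\sum_b\rho_b\{(1+u_b)\log(1+u_b)-u_b\}+\sum_b\rho_b\{(1+u_b)\psi(v_b)-u_bv_b\}.$$

The first sum is $\|u\|^2(1+O(\alpha_0))$. Since $u_b\ge-\frac12$ and $\langle u,v\rangle=\langle u',v\rangle$, the second sum is at least $\frac12\sum_b\rho_b\{\psi(v_b)-2u'_bv_b\}$. For $|z|\le\frac12$,
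$$\sup_{v>-1}\{zv-\psi(v)\}=-z-\log(1-z)\le z^2 .$$
We have $|u'_b|\le\sqrt6\,\|u'\|\le\frac14$, so the second sum is at least $-4\|u'\|^2$.

Thus, in both settings, $j\notin\mathcal J(x)$ implies
$$B(s_t^j(x),s_t(x))\ge\alpha_t^2\sum_b\gamma_b-\frac CL .$$
The quantity $\alpha_t^2\sum_b\gamma_b$ is always at most $3\mu_t$, and its mean at $X_t$ is $2\mu_t(1+O(\alpha_0))$. Hence

$$\mathbb EB(s_t^J,s_t)\ge2\mu_t-3\mu_t\,\mathbb P\bigl(J\in\mathcal J(X_t)\bigr)-C/L.\tag{D.2}$$

### D.4. The list rarely contains the label

Let $\ell_t$ be the log-likelihood ratio of the code block of $X_t$, under $q_t^J$ relative to the stationary law. Given $J$, it is a sum of $K$ independent terms. Its mean is $\mu_t(1+O(\alpha_0))\le\mu_t+1$, and its variance is at most $CL$. Chebyshev's inequality and $d\mu_t=-2\mu_t\,dt$ give

$$\int_1^{t_1}2\mu_t\,\mathbb P(\ell_t>\lambda+1)\,dt\le\int_0^\lambda\min\Bigl\{1,\frac{CL}{(\lambda-\mu)^2}\Bigr\}d\mu\le C\sqrt L.\tag{D.3}$$

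Write $x=(y,z)$ for the clock and code blocks. On the complementary event, the code density is at most $e^{\lambda+1}\nu_0^{\otimes K}(z)$. For every $j$,
$$\int_1^{t_1}p_{t+j/K}(y)\,dt\le\int_1^{t_1+1}p_\tau(y)\,d\tau ,$$
and the right side does not depend on $j$. Consequently

$$\begin{aligned}\int_1^{t_1}\mathbb P\bigl(J\in\mathcal J(X_t),\ \ell_t\le\lambda+1\bigr)\,dt&\le\frac{e^{\lambda+1}}K\iint|\mathcal J(y,z)|\,\nu_0^{\otimes K}(z)\int_1^{t_1+1}p_\tau(y)\,d\tau\,dy\,dz\\&\le\frac{3rL^2t_1e^{\lambda+1}}K\;\lesssim\;L^4e^{-\sqrt L}.\end{aligned}\tag{D.4}$$

Finally, $\mu_t\le L$ on $[1,t_1]$, and
$$\int_1^{t_1}2\mu_t\,dt=\lambda(1-L^{-1/2})\ge L-2\sqrt L .$$
Substituting (D.2)–(D.4) into (D.1) gives $\mathcal L(s)\ge L-C\sqrt L$. ∎

## Appendix E. Proof of Proposition 2

Let $\tau$ be uniform on $[0,2T]$, and given $\tau$ let $X_0\sim N(e^{-\tau}\mathbf 1,I)$. This target satisfies Assumption 1. At time $t$ we may write $X_t=e^{-t-\tau}\mathbf 1+Z$, with $Z$ standard Gaussian and independent of $\tau$. The score given $\tau$ is $-Z$. By (2.1) and (A.2), as in (D.1),

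$$\mathcal L(s)\ge\int_\delta^T\mathbb E|s_t(X_t)+Z|^2\,dt-I(\tau;X_\delta).$$

Only the component of $X_\delta$ along $\mathbf 1$ depends on $\tau$. The capacity of the scalar Gaussian channel gives $I(\tau;X_\delta)\le\frac12\log(1+D)$.

Change variables to $u=t+\tau$, and keep only $u\in[T,2T]$. For these $u$, every $t\in[\delta,T]$ is possible, and $F(e^{-u}\mathbf 1+Z)$ does not depend on $t$. Let $\Pi$ be the projection onto the orthogonal complement of $b$ in $L^2[\delta,T]$. Applying $\Pi$ to each coordinate removes the term containing $F$. The integral above is therefore at least $c_0D$, where

$$c_0=\frac1{2T}\int_T^{2T}\bigl(e^{-2u}\|\Pi a\|^2+\|\Pi(a+1)\|^2\bigr)\,du .$$

If $c_0=0$, then both $a$ and the constant function $1$ are multiples of $b$. This forces $b$ to be a nonzero constant and $a$ to be constant. ∎
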